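# EXACT LIMITS ON THE OUTLYING SINGULAR VALUES OF AUGMENTED KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the augmented Lagrangian technique for a real nonsingular KKT matrix, with an unrestricted weight matrix. Golub and Greif showed that the weight affects only one block of the inverse, and deduced an upper bound on the condition number. We embed their invariant blocks in a one-parameter family of invariants. This family determines exactly when some weight leaves at most $i$ singular values at or above one threshold and at most $j$ at or below another. For symmetric systems the weight can be taken symmetric, and we obtain a minimax formula for the infimum of the condition number after $k$ singular values are discarded. For such systems we also find the exact tradeoff between outlying eigenvalues of the (1,1) block and of the Schur complement, which govern the inner and outer Uzawa iterations. Finally, if the system is symmetric and both the (1,1) block and the weight are positive semidefinite, we show that the condition number cannot fall below $\sqrt3/2$ times its original value, and that this constant is sharp.

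**1. Introduction.** The optimality conditions of equality-constrained problems, and many discretizations of constrained differential equations, lead to KKT systems

$$\mathcal K u\equiv\begin{pmatrix}A&B\\ C^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ e\end{pmatrix};\tag{1.1}$$

see [3] for a survey. Here $A$ is $n\times n$, and $B$ and $C$ are $n\times p$. We assume throughout that all data are real and that $\mathcal K$ is nonsingular, so that $B$ and $C$ have full column rank. The block $A$ may be singular. We call the system *symmetric* if $A=A^T$ and $C=B$.

The augmented Lagrangian technique [11] replaces (1.1) by an equivalent system with matrix

$$\mathcal K(W)=\begin{pmatrix}A+BWC^T&B\\ C^T&0\end{pmatrix},\tag{1.2}$$

where $W$ is a $p\times p$ weight. Golub and Greif [13, Theorem 3.1], [14] proved that

$$\mathcal K(W)^{-1}=\mathcal K^{-1}-\begin{pmatrix}0&0\\ 0&W\end{pmatrix}.\tag{1.3}$$

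A symmetric version is usually credited to Fletcher [10]. From (1.3) they obtained an upper bound on the condition number $\kappa(\mathcal K(W))$. They also showed that for a symmetric system with positive semidefinite $A$ and $W=\gamma I$, the Uzawa algorithm [1] converges for step sizes $0<\alpha<2\gamma$. The choice of $W$ was left to heuristics, the difficulty being that one weight acts on several spectra at once.

The purpose of this paper is to determine exactly what the weight can achieve. Since Krylov solvers can often tolerate a few isolated eigenvalues [2], we ask the following question. Given thresholds $m,M>0$ and integers $i,j\ge0$, is there a $W$ for which $\mathcal K(W)$ has at most $i$ singular values $\ge M$ and at most $j$ singular values $\le m$? Our main result, Theorem 3.2, answers it for every system (1.1). There is a lower bound on $i$, a lower bound on $j$, and a lower bound on $i+j$, and there is no other obstruction. The bound on $i+j$ comes from a family of matrices that depend on an angle but not on $W$. The two ends of the family contain the blocks that (1.3) leaves unchanged.

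Several earlier results are related. Golub, Greif and Varah [15] study the choice of a scalar weight. Estrin and Greif [8] analyze the minimization of the condition number when $A$ is maximally rank deficient, and Bradley and Greif [4] bound the eigenvalues when $A$ is semidefinite. Greif and Varah [16] optimize over low rank modifications whose directions are free. Recent convergence results for the iteration can be found in [9].

In suitable orthonormal bases, choosing $W$ amounts to completing one block of a matrix. The least norm of a completion is known from Parrott [20] and Davis, Kahan and Weinberger [6], and individual singular values are treated in [12]. Elsner, He and Mehrmann [7] minimize the norm and the norm of the inverse separately, and give a partial result for the condition number.

When $i=j=0$, our question concerns the intersection of two convex matrix balls, a problem studied by Malamud [19]. For two intervals in the semidefinite order, a one-angle criterion is essentially contained in Wolf, Perez-Garcia and Fernandez [21]. Our concern is with arbitrary $i$ and $j$, where the admissible weights need not form a convex set, and with symmetric weights, which then cannot be obtained by averaging. We know of no earlier exact result in this setting. A principal tool is a real variant of a theorem of Li and Sze [18].

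Section 2 solves a general problem with two constraints on one unknown matrix. In Section 3 we apply the solution to $\mathcal K(W)$ and to the Uzawa algorithm, give an example, and treat semidefinite weights. Section 4 contains concluding remarks.

**2. Two constraints on one weight.** Norms are spectral norms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and are taken to be zero beyond the size of the matrix.

For a symmetric matrix or quadratic form $P$, let $\nu(P)$ be the number of nonpositive eigenvalues. A subspace is *positive* for $P$ if $P$ is positive definite on it, and $\nu(P)$ is the least codimension of such a subspace. We use the following standard facts; see [17], and [5] for the last one.

- $\nu$ is invariant under congruence. It does not increase when $P$ is restricted to a subspace or increased in the semidefinite order.
- A bound $\nu(P(t))\le d$ for a continuous family on a compact interval survives all sufficiently small perturbations.
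- A positive subspace can be enlarged to a positive subspace of any codimension between its own and $\nu(P)$.
- If $P_{11}$ is a nonsingular principal block with Schur complement $P/P_{11}$, then $\nu(P)=\nu(P_{11})+\nu(P/P_{11})$.
- If $Z$ has $p$ independent columns, then

$$\nu\begin{pmatrix}P&Z\\ Z^T&0\end{pmatrix}=p+\nu\left(P|_{\ker Z^T}\right).\tag{2.1}$$

For nonsingular symmetric $P$ and $R$, the two Schur complements of $\begin{pmatrix}P&I\\ I&R^{-1}\end{pmatrix}$ give

$$\nu(P)+\nu(R^{-1}-P^{-1})=\nu(R)+\nu(P-R).\tag{2.2}$$

**2.1. Common positive subspaces.** Li and Sze [18, Theorem 3.1] determine the largest subspace on which two complex Hermitian forms vanish. We need a real counterpart for positivity. Its proof follows their idea of pairing the blocks of a canonical form.

LEMMA 2.1. *Let $G_1,G_2$ be real symmetric $q\times q$ matrices, and let $G(t)=(1-t)G_1+tG_2$. If $\nu(G(t))\le d$ for all $t\in[0,1]$, then $G_1$ and $G_2$ have a common positive subspace of codimension at most $d$.*

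*Proof.* Put $r=q-d$ and assume $r>0$. We may replace $G_1,G_2$ by nearby matrices that are smaller in the semidefinite order. These range over an open set, so we may assume that $G_1$ is nonsingular and that $G_1^{-1}G_2$ has distinct nonzero eigenvalues.

Eigenvectors $z,z'$ for different eigenvalues satisfy $z^TG_\ell z'=0$ for $\ell=1,2$. Hence $\mathbb R^q$ is a direct sum of lines, for the real eigenvalues, and planes, for the conjugate pairs. The summands are mutually orthogonal for both forms.

Consider a plane, with nonreal eigenvalue $\zeta$ and eigenvector $z$. Since $G_1$ is nonsingular, we can normalize so that $z^TG_1z=2$. For $x=\operatorname{Re}(wz)$ with $w\in\mathbb C$,

$$x^TG(t)x=\operatorname{Re}\left((1-t+t\zeta)w^2\right).$$

Thus the plane contributes exactly one positive eigenvalue to each $G(t)$. It also contains a vector on which both forms are positive: take $\arg w^2=-\frac12\arg\zeta$, with $|\arg\zeta|<\pi$.

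On a line, $x^TG(t)x$ is affine in $t$ and nonzero at $t=0,1$. It is positive throughout, negative throughout, or, after scaling $x$, equal to $\alpha-t$ or $t-\beta$ with $\alpha,\beta\in(0,1)$. Take one common positive vector from each plane and from each line of the first kind. Suppose that $r'>0$ more vectors are needed to reach $r$. Order the numbers as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. By hypothesis,

$$\#\{a:\alpha_a>t\}+\#\{a:\beta_a<t\}\ge r',\qquad 0\le t\le1.$$

Taking $t=0$ shows that $\alpha_1,\dots,\alpha_{r'}$ exist. Taking $t=\alpha_a$ with $a\le r'$ gives $\beta_{r'+1-a}<\alpha_a$. The sum $x$ of the two corresponding vectors satisfies $x^TG(t)x=\alpha_a-\beta_{r'+1-a}>0$ for all $t$.

We now have at least $r$ vectors that are positive and mutually orthogonal for both forms. Their span is the required subspace. □

**2.2. A reduced problem.** For $\ell=1,2$, let $\Delta_\ell,\Delta_\ell',E_\ell$ be $p\times p$ matrices, with $\Delta_\ell$ and $\Delta'_\ell$ symmetric. Write $c=\cos\theta$ and $s=\sin\theta$, and define

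$$\mathcal M_\ell(W)=\begin{pmatrix}\Delta_\ell&E_\ell-W\\ (E_\ell-W)^T&\Delta_\ell'\end{pmatrix},\qquad
\Pi(\theta)=\begin{pmatrix}c^2\Delta_1+s^2\Delta_2&cs(E_1-E_2)\\ cs(E_1-E_2)^T&s^2\Delta_1'+c^2\Delta_2'\end{pmatrix}.$$

The form $\Pi(\theta)$ at $(f,g)$ is the sum of $\mathcal M_1(W)$ at $(cf,sg)$ and $\mathcal M_2(W)$ at $(sf,-cg)$, because the terms containing $W$ cancel. For integers $k_1,k_2$ we consider the conditions

$$\nu(\Delta_\ell)\le k_\ell,\quad \nu(\Delta'_\ell)\le k_\ell\quad(\ell=1,2),\qquad \nu(\Pi(\theta))\le k_1+k_2\quad(0\le\theta\le\pi/2).\tag{2.3}$$

LEMMA 2.2. *If (2.3) holds, there is a $W$ with $\nu(\mathcal M_\ell(W))\le k_\ell$ for $\ell=1,2$.*

*Proof.* Subtracting a small multiple of $I$ from $\Delta_\ell$ preserves (2.3) and can only strengthen the conclusion. So assume that $\Delta_1,\Delta_2$ are nonsingular. Put $k_\ell'=k_\ell-\nu(\Delta_\ell)\ge0$, and define forms on $\mathbb R^{2p}$ by

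$$Q_\ell(g,h)=g^T\Delta_\ell'g-(E_\ell g-h)^T\Delta_\ell^{-1}(E_\ell g-h).$$

By taking a Schur complement, we see that it suffices to find a graph $\{(g,Wg)\}$ on which the restriction of $Q_\ell$ has $\nu\le k_\ell'$ for both $\ell$. Note that

$$\nu(Q_\ell)=\nu(\Delta_\ell')+p-\nu(\Delta_\ell)\le p+k_\ell'.\tag{2.4}$$

For $0<\theta<\pi/2$, let $w_1=s^2$ and $w_2=c^2$, and consider the following form in $(f_1,f_2,g,h)$:

$$\sum_{\ell=1}^2w_\ell\left[f_\ell^T\Delta_\ell f_\ell+2f_\ell^T(E_\ell g-h)+g^T\Delta_\ell'g\right].$$

We compute its $\nu$ in two ways. Eliminating $f_1,f_2$ gives $\nu(\Delta_1)+\nu(\Delta_2)+\nu(s^2Q_1+c^2Q_2)$. Alternatively, $h$ is a multiplier for the constraint $s^2f_1+c^2f_2=0$, whose solutions are $f_1=(c/s)f$, $f_2=-(s/c)f$. On these the form equals $\Pi(\theta)$, so (2.1) gives $p+\nu(\Pi(\theta))$. Hence

$$\nu(s^2Q_1+c^2Q_2)\le p+k_1'+k_2',$$

and by (2.4) this also holds at $\theta=0,\pi/2$.

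Lemma 2.1 provides a common positive subspace $\mathcal S$ of dimension $\max\{0,p-k_1'-k_2'\}$. By (2.4) we can enlarge it to a positive subspace $\mathcal S_\ell$ for $Q_\ell$, of dimension $\max\{0,p-k_\ell'\}$. Then $\dim(\mathcal S_1+\mathcal S_2)\le p$. On any $p$-dimensional subspace containing this sum, the restriction of $Q_\ell$ has $\nu\le k_\ell'$. An arbitrarily small perturbation turns that subspace into a graph and preserves both bounds. □

The weight just constructed need not be symmetric, even when the data are. A different construction is required for that case.

LEMMA 2.3. *Suppose that (2.3) holds, with $\Delta_\ell'=\Delta_\ell$ and $E_\ell=E_\ell^T$. Then the matrix $W$ of Lemma 2.2 can be chosen symmetric.*

*Proof.* Put $U_\ell=E_\ell+\Delta_\ell$ and $L_\ell=E_\ell-\Delta_\ell$. For symmetric $W$, the form $2\mathcal M_\ell(W)$ is

$$(f+g)^T(U_\ell-W)(f+g)+(f-g)^T(W-L_\ell)(f-g),\tag{2.5}$$

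so $\nu(\mathcal M_\ell(W))=\nu(U_\ell-W)+\nu(W-L_\ell)$. After subtracting a small multiple of $I$ from $\Delta_1=\Delta_1'$, we may assume that

$$P_1=U_1-L_1,\qquad P_2=U_1-L_2,\qquad P_3=U_1-U_2$$

are nonsingular. Define

$$G_\ell=P_3^{-1}-P_\ell^{-1},\qquad \delta=\nu(P_2)-\nu(P_3),\qquad k_1'=k_1-\nu(P_1),\qquad k_2'=k_2-\delta.$$

Since $P_1=2\Delta_1$, we have $k_1'\ge0$. Since $P_2-P_3=2\Delta_2$, (2.2) gives $\nu(\Delta_2)=\delta+\nu(G_2)$, and so $k_2'\ge\nu(G_2)$.

We first express the condition on $\Pi$ in terms of $G_1,G_2$. The form $\Pi(\theta)$ may be evaluated from (2.5) with $W=U_1$. In the variables $b_1=cf-sg$ and $b_2=sf+cg$, this gives

$$2\Pi(\theta)=b_1^TP_1b_1+b_2^TP_2b_2-a^TP_3a,\qquad a=sf-cg=\sin2\theta\,b_1-\cos2\theta\,b_2.$$

This is the Schur complement of the last diagonal block of

$$\begin{pmatrix}P_1&0&\sin2\theta\,I\\ 0&P_2&-\cos2\theta\,I\\ \sin2\theta\,I&-\cos2\theta\,I&P_3^{-1}\end{pmatrix}.$$

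Eliminating the first two blocks instead, we find

$$\nu\left(\sin^22\theta\,G_1+\cos^22\theta\,G_2\right)=\nu(\Pi(\theta))-\nu(P_1)-\delta\le k_1'+k_2'.$$

By Lemma 2.1, $G_1$ and $G_2$ have a common positive subspace of some codimension $d\le k_1'+k_2'$. Enlarge it to a positive subspace $\mathcal T$ for $G_2$, of codimension $\min\{d,k_2'\}$. Then

$$\nu(G_1|_{\mathcal T})\le k_1',\qquad \nu(G_2|_{\mathcal T})=0,\qquad \operatorname{codim}\mathcal T\le k_2'.$$

Let $J$ be the orthogonal projector onto $\mathcal T^\perp$. If $\mathcal T'\subseteq\mathcal T$ is positive for $G_\ell$, then $\mathcal T'\oplus\mathcal T^\perp$ is positive for $G_\ell+tJ$ when $t$ is large. Fix such a $t$, and put $R=tJ-\eta I$. For all sufficiently small $\eta>0$, the matrix $X=P_3^{-1}+R$ is nonsingular and

$$\nu(G_1+R)\le k_1',\qquad \nu(G_2+R)=0,\qquad \nu(-R)\le k_2'.\tag{2.6}$$

Now set $W=U_1-X^{-1}$. Then $\nu(U_1-W)=\nu(X)$, and (2.2) yields

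$$\begin{aligned}
\nu(W-L_\ell)&=\nu(P_\ell-X^{-1})=\nu(P_\ell)+\nu(G_\ell+R)-\nu(X),\\
\nu(U_2-W)&=\nu(X^{-1}-P_3)=\nu(X)+\nu(-R)-\nu(P_3).
\end{aligned}$$

Adding these and using (2.6), we obtain

$$\begin{aligned}
\nu(\mathcal M_1(W))&=\nu(P_1)+\nu(G_1+R)\le k_1,\\
\nu(\mathcal M_2(W))&=\delta+\nu(G_2+R)+\nu(-R)\le k_2.\qquad\square
\end{aligned}$$

**2.3. The general problem.** Let $\mu(T)$ be the number of singular values of $T$ that are at least 1. The *compression* of $T$ to subspaces $\mathcal U,\mathcal V$ is $U^TTV$, where the columns of $U$ and $V$ are orthonormal bases of $\mathcal U$ and $\mathcal V$. Its $\mu$ equals $\nu$ of the form $\|u\|^2+\|v\|^2-2u^TTv$ on $\mathcal U\times\mathcal V$.

For $\ell=1,2$, let

$$T_\ell(W)=T_\ell+Y_\ell WZ_\ell^T,$$

where $T_\ell$ is square and each of $Y_\ell,Z_\ell$ has $p$ independent columns. Let $T(\theta)$ be the compression of $\operatorname{diag}(T_1,T_2)$ to

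$$\{(u_1,u_2):sY_1^Tu_1=cY_2^Tu_2\},\qquad \{(v_1,v_2):cZ_1^Tv_1=-sZ_2^Tv_2\}.\tag{2.7}$$

THEOREM 2.4. *Let $k_1,k_2\ge0$ be integers. There is a $W$ with $\mu(T_\ell(W))\le k_\ell$ for $\ell=1,2$ if and only if*

$$\mu\left(T_\ell|_{\ker Z_\ell^T}\right)\le k_\ell,\qquad \mu\left(T_\ell^T|_{\ker Y_\ell^T}\right)\le k_\ell\qquad(\ell=1,2)\tag{2.8}$$

*and*

$$\mu(T(\theta))\le k_1+k_2\qquad(0\le\theta\le\pi/2).\tag{2.9}$$

*If $T_\ell=T_\ell^T$ and $Y_\ell=Z_\ell$ for both $\ell$, then $W$ can be chosen symmetric.*

*Proof.* Write $f_\ell=Y_\ell^Tu_\ell$ and $g_\ell=Z_\ell^Tv_\ell$. The subspaces (2.7) are described by $(f_1,f_2)=(cf,sf)$ and $(g_1,g_2)=(sg,-cg)$, and on them $f_1^TWg_1+f_2^TWg_2=0$. Thus the matrices in (2.8) and (2.9) are unchanged when $T_\ell$ is replaced by $T_\ell(W)$. Compression does not increase singular values, so the conditions are necessary.

For sufficiency, note that the subspaces (2.7) vary continuously with $\theta$, being kernels of matrices of full row rank. Hence (2.8) and (2.9) persist when both $T_\ell$ are multiplied by $1+\varepsilon$, for small $\varepsilon>0$. A solution $W$ of the scaled problem gives the solution $W/(1+\varepsilon)$ of the original one. We may therefore assume that

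$$\Psi_\ell(u_\ell,v_\ell)=\|u_\ell\|^2+\|v_\ell\|^2-2u_\ell^TT_\ell v_\ell-2f_\ell^TWg_\ell$$

is nonsingular on the subspace $f_\ell=g_\ell=0$. Let $\nu_\ell$ be its $\nu$ there.

Eliminating this subspace leaves a form in $(f_\ell,g_\ell)$ of the type $\mathcal M_\ell(W)$, and

$$\mu(T_\ell(W))=\nu_\ell+\nu(\mathcal M_\ell(W)).$$

The same elimination applies under any linear constraints on the $f_\ell$ and $g_\ell$. It shows that the quantities in (2.8) are $\nu_\ell+\nu(\Delta_\ell)$ and $\nu_\ell+\nu(\Delta_\ell')$, and that $\mu(T(\theta))=\nu_1+\nu_2+\nu(\Pi(\theta))$. So (2.3) holds with $k_\ell-\nu_\ell$ in place of $k_\ell$, and Lemma 2.2 gives $W$.

For symmetric data, $\Psi_\ell$ with $W=0$ is invariant under the exchange of $u_\ell$ and $v_\ell$. Hence $\Delta_\ell'=\Delta_\ell$ and $E_\ell=E_\ell^T$, and Lemma 2.3 applies. □

**3. The augmented Lagrangian system.** We now return to (1.2). The role of (1.3) is to make the small singular values of $\mathcal K(W)$ into large singular values of a second matrix that is affine in $W$.

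**3.1. A family of invariants.** Define the $(n+p)\times p$ matrices

$$\hat B=\begin{pmatrix}B\\ 0\end{pmatrix},\qquad \hat C=\begin{pmatrix}C\\ 0\end{pmatrix},\qquad \hat I=\begin{pmatrix}0\\ I\end{pmatrix}.$$

For $\omega>0$ and $0\le\theta\le\pi/2$, let $\mathcal G_\omega(\theta)$ be the compression of

$$\mathcal D_\omega(W)=\begin{pmatrix}\omega^{-1}\mathcal K(W)&0\\ 0&\omega\,\mathcal K(W)^{-1}\end{pmatrix}$$

to the subspaces

$$\{(u_1,u_2):s\hat B^Tu_1=\omega c\,\hat I^Tu_2\},\qquad \{(v_1,v_2):c\,\hat C^Tv_1=\omega s\,\hat I^Tv_2\}.\tag{3.1}$$

It is a square matrix of order $2n+p$.

PROPOSITION 3.1. *For every $W$, the matrix $\mathcal K(W)$ is nonsingular, (1.3) holds, and $\mathcal G_\omega(\theta)$ does not depend on $W$.*

*Proof.* We have $\mathcal K\hat I=\hat B$, $\hat I^T\mathcal K=\hat C^T$ and $\hat C^T\hat I=0$. Thus $\mathcal K(W)=\mathcal K(I+\hat IW\hat C^T)$, and its inverse is

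$$(I-\hat IW\hat C^T)\mathcal K^{-1}=\mathcal K^{-1}-\hat IW\hat I^T.$$

On (3.1) we can write $(\hat B^Tu_1,\hat I^Tu_2)=(\omega cf,sf)$ and $(\hat C^Tv_1,\hat I^Tv_2)=(\omega sg,cg)$. The two diagonal blocks then contribute $\omega cs\,f^TWg$ and $-\omega cs\,f^TWg$, which cancel. □

Let $N_B$ and $N_C$ have orthonormal columns spanning $\ker B^T$ and $\ker C^T$, and define the $n\times n$ matrices

$$F=\begin{pmatrix}AN_C&B\end{pmatrix},\qquad F'=\begin{pmatrix}A^TN_B&C\end{pmatrix}.$$

Since $\mathcal K\operatorname{diag}(N_C,I)=\binom F0$, the matrix $F$ is nonsingular and

$$\mathcal K^{-1}\binom I0=\operatorname{diag}(N_C,I)F^{-1}.\tag{3.2}$$

The same relations hold for $\mathcal K^T$, $N_B$ and $F'$.

The second diagonal block of $\mathcal G_\omega(0)$ is $\omega$ times the first block row of $\mathcal K^{-1}$. That of $\mathcal G_\omega(\pi/2)$ is $\omega$ times the first block column. These are the invariants in (1.3). The example in Section 3.4 shows that the intermediate angles carry further information.

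**3.2. Outlying singular values.** We can now state the main result.

THEOREM 3.2. *Let $\mathcal K$ be real and nonsingular, let $m,M>0$, and let $i,j\ge0$ be integers. There is a real $W$ such that $\mathcal K(W)$ has at most $i$ singular values $\ge M$ and at most $j$ singular values $\le m$ if and only if the following hold:*

*(a) each of $F,F'$ has at most $i$ singular values $\ge M$;*

*(b) each of $F,F'$ has at most $j$ singular values $\le m$;*

*(c) with $\omega=\sqrt{mM}$,*

$$\max_{0\le\theta\le\pi/2}\sigma_{i+j+1}\left(\mathcal G_\omega(\theta)\right)<\sqrt{M/m}.$$

*If the system is symmetric, then $W$ can be chosen symmetric.*

*Proof.* By (1.3), we may apply Theorem 2.4 to $T_1(W)=\mathcal K(W)/M$ and $T_2(W)=-m\,\mathcal K(W)^{-1}$, with

$$Y_1=\hat B/\sqrt M,\qquad Z_1=\hat C/\sqrt M,\qquad Y_2=Z_2=\sqrt m\,\hat I,\qquad (k_1,k_2)=(i,j).$$

The restrictions in (2.8) for $\ell=1$ have the singular values of $F/M$ and $F'/M$. By (3.2), those for $\ell=2$ have the singular values of $mF^{-1}$ and $m(F')^{-1}$. Hence (2.8) is (a) and (b).

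Changing the sign of $v_2$ turns (2.7) into (3.1), and turns $T(\theta)$ into $\sqrt{m/M}\,\mathcal G_\omega(\theta)$. Hence (2.9) is (c). For a symmetric system the data satisfy the last hypothesis of Theorem 2.4. □

Condition (c) involves $i$ and $j$ only through their sum. Thus outliers can be moved from one end of the spectrum to the other, one for one, as long as (a) and (b) remain true. Also, for a symmetric system an unsymmetric weight never attains a pair $(i,j)$ that symmetric weights miss.

For $0\le k<n+p$, the condition number after discarding $k$ singular values is

$$\kappa_k(W)=\min_{i+j=k}\frac{\sigma_{i+1}(\mathcal K(W))}{\sigma_{n+p-j}(\mathcal K(W))}.$$

COROLLARY 3.3. *For a symmetric system and $0\le k<n+p$,*

$$\inf_{W=W^T}\kappa_k(W)=\inf_{\omega>0}\ \max_{0\le\theta\le\pi/2}\ \sigma_{k+1}\left(\mathcal G_\omega(\theta)\right)^2.\tag{3.3}$$

*Proof.* For $r>0$, the inequality $\sigma_{k+1}(\mathcal D_\omega(W))<r$ holds exactly when there is a splitting $k=i+j$ with

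$$\sigma_{i+1}(\mathcal K(W))<r\omega,\qquad \sigma_{n+p-j}(\mathcal K(W))>\omega/r.$$

Consequently $\kappa_k(W)=\inf_\omega\sigma_{k+1}(\mathcal D_\omega(W))^2$. It remains to show that for each $\omega$,

$$\inf_{W=W^T}\sigma_{k+1}(\mathcal D_\omega(W))=\max_\theta\sigma_{k+1}(\mathcal G_\omega(\theta)).$$

The inequality $\ge$ follows from Proposition 3.1. For the converse, let $r$ exceed the right side, and put $M=r\omega$ and $m=\omega/r$. Here $F'=F$, and the nonzero singular values of $\mathcal G_\omega(0)$ are those of $F/\omega$ and $\omega F^{-1}$. At most $k$ of them are $\ge r$, so (a) and (b) hold for some splitting $k=i+j$. Condition (c) holds by the choice of $r$. Theorem 3.2 gives a symmetric $W$ with $\sigma_{k+1}(\mathcal D_\omega(W))<r$. □

For symmetric systems the two sides of the origin may also have different thresholds. After a shift and a scaling, Theorem 2.4 counts eigenvalues outside any bounded open interval. Apply it to $\mathcal K(W)$ with the interval $(-M_-,M_+)$, and to $-\mathcal K(W)^{-1}$ with $(-1/m_+,1/m_-)$, where $0<m_\pm<M_\pm$. This gives the least number of eigenvalues outside $(-M_-,-m_-)\cup(m_+,M_+)$, the type of set used in convergence bounds for MINRES.

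**3.3. The (1,1) block and the Schur complement.** In this subsection the system and the weight are symmetric. Write

$$A(W)=A+BWB^T,\qquad S(W)=B^TA(W)^{-1}B,$$

and let $V$ be the (2,2) block of $\mathcal K^{-1}$. By (1.3) and the block inverse formula, $A(W)$ is nonsingular exactly when $W-V$ is, and then

$$S(W)^{-1}=W-V.\tag{3.4}$$

Each Uzawa step solves a system with $A(W)$ and multiplies the error in $y$ by $I-\alpha S(W)$. The need to balance these two matrices is stressed in [13, Section 3.2]. We now find exactly how far this can be done.

Fix intervals $\mathcal I_\ell=(c_\ell-r_\ell,c_\ell+r_\ell)$ with $r_\ell>0$. For $\tau>0$ define

$$\mathcal H(\tau)=\left(r_1I+\tau r_2BB^T\right)^{-1/2}\left(A+BVB^T+c_2BB^T-c_1I\right)\left(r_1I+\tau^{-1}r_2BB^T\right)^{-1/2}.$$

THEOREM 3.4. *Let the system be symmetric, and let $k,l\ge0$ be integers. The following are equivalent:*

*(i) for some symmetric $W$, the matrix $A(W)$ is nonsingular and has at most $k$ eigenvalues outside $\mathcal I_1$, and $S(W)^{-1}$ has at most $l$ eigenvalues outside $\mathcal I_2$;*

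*(ii) $\sigma_{k+1}\left((A-c_1I)N_B\right)<r_1$, and $\sigma_{k+l+1}(\mathcal H(\tau))<1$ for all $\tau>0$.*

*Proof.* Apply Theorem 2.4 to $T_1(W)=(A(W)-c_1I)/r_1$ and $T_2(W)=(W-V-c_2I)/r_2$, with $Y_1=Z_1=B/\sqrt{r_1}$ and $Y_2=Z_2=I/\sqrt{r_2}$.

Condition (2.8) is empty for $\ell=2$, and for $\ell=1$ it is the first inequality in (ii). That inequality also implies (2.9) at $\theta=0$ and $\theta=\pi/2$. For the other angles, (2.7) reads

$$u_2=\tan\theta\,\sqrt{r_2/r_1}\,B^Tu_1,\qquad v_2=-\cot\theta\,\sqrt{r_2/r_1}\,B^Tv_1.$$

Substitution shows that $T(\theta)$ has the singular values of $\mathcal H(\tan^2\theta)$.

Finally, the bounds on the two counts survive small perturbations of $W$. We can therefore arrange that $W-V$ is nonsingular, and (3.4) completes the proof. □

COROLLARY 3.5. *Let the system be symmetric, with $A$ positive definite on $\ker B^T$. Let $\alpha>0$ and $0<\rho<1$, and take $c_2=\alpha/(1-\rho^2)$ and $r_2=\rho c_2$. There is a symmetric $W$ such that $A(W)$ is positive definite, has at most $k$ eigenvalues outside $\mathcal I_1$, and $\|I-\alpha S(W)\|<\rho$, if and only if condition (ii) of Theorem 3.4 holds with $l=0$.*

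*Proof.* Here $\mathcal I_2=\left(\frac{\alpha}{1+\rho},\frac{\alpha}{1-\rho}\right)$. So $\|I-\alpha S(W)\|<\rho$ means that all eigenvalues of $S(W)^{-1}$ lie in $\mathcal I_2$. In that case $S(W)$ is positive definite. By (2.1),

$$p=\nu(\mathcal K(W))=\nu(A(W))+\nu(-S(W))=\nu(A(W))+p,$$

so $A(W)$ is positive definite as well. Now apply Theorem 3.4. □

If the pair $(k,l)$ satisfies (ii), then so does $(k+l,0)$. Hence $l$ slow or divergent modes of the outer iteration can always be removed, at the price of at most $l$ further outliers in the inner matrix.

**3.4. Example.** Take $m=1/5$ and $M=5$, and call a singular value an outlier if it is not in $(m,M)$. Consider first the symmetric system with

$$A_1=\begin{pmatrix}1&3\\ 3&9\end{pmatrix},\qquad B_1=\begin{pmatrix}0\\ 1\end{pmatrix}.$$

The singular values of $F$ are $(\sqrt{13}\pm3)/2$. So for $i=j=0$, conditions (a) and (b) hold, and so does the inequality in (c) at $\theta=0$ and $\theta=\pi/2$. With $\xi=9+W$, the characteristic polynomial of $\mathcal K(W)$ is

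$$\chi(\lambda)=(\lambda-1)(\lambda^2-\xi\lambda-1)-9\lambda.$$

Since $\chi(0)=1$, the absence of outliers would require both

$$\chi(1/5)=(20\xi-129)/125>0\qquad\text{and}\qquad\chi(5)=51-20\xi>0,$$

which is impossible. Thus (c) fails at an intermediate angle.

Next take the scalar system $A_2=0$, $B_2=r$, with $r\ge5$. By (a), it too has an outlier for every weight. Form the direct sum $A=\operatorname{diag}(A_1,A_2)$, $B=\operatorname{diag}(B_1,B_2)$. Every diagonal weight leaves at least two outliers. On the other hand, let

$$W=\begin{pmatrix}0&3\\ 3&1\end{pmatrix}.$$

The third diagonal entry of $\mathcal K(W)$ is $r^2$, and its Schur complement is

$$K_4=\begin{pmatrix}1&3&0&0\\ 3&0&1&-3\\ 0&1&0&0\\ 0&-3&0&-1\end{pmatrix}.$$

The eigenvalues of $K_4$ satisfy $(\lambda^2-1)^2=18\lambda^2$, and their moduli are approximately $4.47$ and $0.224$. As $r\to\infty$, the block inverse formula shows that $\mathcal K(W)^{-1}$ tends, up to a permutation, to $\operatorname{diag}(K_4^{-1},0)$. For large $r$ there is therefore just one outlier. Coupling two independent systems through the weight can do better than optimizing each of them.

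**3.5. Semidefinite weights.** The weights constructed above may be indefinite. In the classical semidefinite setting, the condition number itself can hardly be improved.

PROPOSITION 3.6. *Let the system be symmetric, with $A$ and $W$ positive semidefinite. Then*

$$\kappa(\mathcal K(W))\ge\max\left\{\|\mathcal K\|,\|BWB^T\|\right\}\cdot\max\left\{\tfrac{\sqrt3}{2}\|\mathcal K^{-1}\|,\|W\|\right\}.\tag{3.5}$$

*In particular $\kappa(\mathcal K(W))\ge\frac{\sqrt3}{2}\kappa(\mathcal K)$, and the constant cannot be increased.*

*Proof.* Since $A$ is positive semidefinite, $\|\mathcal K\|=\lambda_{\max}(\mathcal K)\le\lambda_{\max}(\mathcal K(W))$. Also $\|BWB^T\|\le\|A(W)\|\le\|\mathcal K(W)\|$.

Write $\mathcal K^{-1}=\begin{pmatrix}X&Y\\ Y^T&V\end{pmatrix}$. From $AY+BV=0$ and $B^TY=I$ we get $V=-Y^TAY$, which is negative semidefinite. By (1.3), both $\|W\|$ and $-\lambda_{\min}(\mathcal K^{-1})$ are then at most $\|\mathcal K(W)^{-1}\|$. For a unit vector $(x,y)$ with $t=\|x\|^2$,

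$$x^TXx+2x^TYy+y^TVy\le x^T\begin{pmatrix}X&Y\end{pmatrix}\binom{x}{2y}\le\sqrt{t(4-3t)}\,\left\|\begin{pmatrix}X&Y\end{pmatrix}\right\|\le\frac{2}{\sqrt3}\|\mathcal K(W)^{-1}\|.$$

This bounds $\lambda_{\max}(\mathcal K^{-1})$ and proves (3.5).

For sharpness, take $W=1$ and

$$A=\begin{pmatrix}1&-\sqrt2\,r&0\\ -\sqrt2\,r&2r^2&0\\ 0&0&r^3\end{pmatrix},\qquad B=\begin{pmatrix}0\\ r\\ 0\end{pmatrix}.$$

For large $r$, both $\mathcal K$ and $\mathcal K(W)$ have norm $r^3$. As $r\to\infty$, the nonzero parts of their inverses tend to $\begin{pmatrix}1&\sqrt2\\ \sqrt2&0\end{pmatrix}$ and $\begin{pmatrix}1&\sqrt2\\ \sqrt2&-1\end{pmatrix}$, whose norms are $2$ and $\sqrt3$. □

For $W=\gamma I$, the upper bound of [13, Proposition 3.2] is $(\|\mathcal K\|+\gamma\|B\|^2)(\|\mathcal K^{-1}\|+\gamma)$. Its tightness is illustrated there by an experiment. By (3.5), for a symmetric system with positive semidefinite $A$ it is accurate within a factor $2+4/\sqrt3<4.31$ for every $\gamma\ge0$.

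**4. Conclusions.** The inverse formula (1.3) extends to a one-parameter family of invariants. For any real nonsingular KKT matrix, these invariants decide whether an upper bound on one singular value and a lower bound on another can be met by the same weight. For symmetric systems, symmetric weights suffice, and the same argument gives the exact tradeoff between the inner and outer matrices of the Uzawa algorithm.

The weights in our constructions are dense in general, so the results are best viewed as exact benchmarks for cheaper choices of $W$. We have not treated sparsity constraints on $W$, or three simultaneous counts, such as those for the KKT matrix, its (1,1) block and its Schur complement together.
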